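# The Sharp Condition-Number Exponent of Higher-Order Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The Picard–Lagrange sampler of Mahajan, Zhang, Liang and Liu discretizes a $K$th-order Langevin dynamics with a single friction parameter $\gamma$. Its dependence on the accuracy improves with $K$. We determine what this costs in the condition number $\kappa=L/m$. For each fixed $K\ge3$, the worst-case exponential rate of the dynamics in Wasserstein distance, over $m$-strongly convex and $L$-smooth potentials in all dimensions, is of order $\min\{m/\gamma,\ \gamma(\gamma^2/L)^{K-2}\}$. The best friction gives $\sqrt m\,\kappa^{-(K-2)/(2K-2)}$. This beats every rate obtainable from a common quadratic Lyapunov function, but the square-root acceleration of the underdamped dynamics disappears as $K$ grows. We also find the optimal rate jointly in $K$ and $\kappa$ up to a logarithm, and the sharp rate for unequal coefficients bounded by $\sqrt L$ when $\kappa\ge2$. Finally, for large $\kappa$, the sampler started at the origin with step size at most $L^{-1/2}$ needs $\Omega_K(\kappa^{1-1/(2K-2)})$ steps to reach and keep accuracy $\frac14\sqrt{d/L}$ on a Gaussian target, for any friction and any number of Picard iterations.

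## 1 Introduction

Consider sampling from $\pi\propto e^{-U}$ on $\mathbb R^d$, where $mI_d\preceq\nabla^2U\preceq LI_d$. Adding a momentum to the Langevin diffusion has two benefits. The path becomes smoother, which helps discretization. The convergence rate also improves to order $\sqrt m$ (Cao et al., 2023; Lu, 2026a). In units of the fastest time scale $L^{-1/2}$, the relaxation time is then $\sqrt\kappa$.

Mahajan et al. (2025) develop the first benefit. They attach a chain of $K-1$ auxiliary variables to the position, put the noise at the far end, and discretize by Lagrange interpolation and Picard iteration. Under higher-order smoothness they obtain the complexity $\widetilde O(d^{\frac{K-1}{2K-3}}\varepsilon^{-\frac2{2K-3}})$. The dependence on $\kappa$ and $K$ is hidden, largely in the contraction rate of the continuous dynamics. The revised version of their paper lists the dependence on $\kappa$ as an open problem. This leads to our question:

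> *How much of the square-root acceleration can the $K$th-order dynamics retain, under the best friction and the best possible analysis?*

Two effects compete. A direction of curvature $m$ is overdamped and relaxes at rate $m/\gamma$, which favors small $\gamma$. But the chain smooths the path by filtering out frequencies above $\gamma$. A direction of curvature $L\gg\gamma^2$ therefore exchanges energy with the noise only at rate $\gamma(\gamma^2/L)^{K-2}$. Balancing the two gives the relaxation time $\kappa^{1-1/(2K-2)}$, in units of $L^{-1/2}$.

The main work is to show that no non-quadratic potential is slower. The balancing friction is far below $\sqrt L$, where the contraction argument behind the existing guarantees provably fails. We work with relative entropy instead, and reduce its decay to an observability inequality for a deterministic linear system of dimension $K$.

We prove the following.

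1. For fixed $K$, we determine the worst-case rate up to constants for every $\gamma$. We also determine its optimum over $\gamma$ uniformly in $K$, up to a factor $O(1+\log\kappa)$ (Theorem 1).
2. For $\kappa\ge2$ and arbitrary chain coefficients at most $\sqrt L$, we give a closed formula for the rate. Gaussian targets are the worst case up to a factor depending only on $K$ (Theorem 2).
3. We prove the corresponding lower bound on the mixing time of the Picard–Lagrange sampler, started at the origin with step size at most $L^{-1/2}$ (Theorem 3).

The convergence guarantees concern the continuous dynamics. For the sampler we prove only a lower bound.

**Related works.** The analyses of Mahajan et al. (2025) and Dang et al. (2025) rest on the contraction theorem of Monmarché (2023, Theorem 9). For fixed $K$, it requires $\gamma\gtrsim\sqrt L$ and gives a rate of order at most $m/\sqrt L$. Mou et al. (2021) also use contraction, for $K=3$. Brigati et al. (2024) show that generalized Langevin dynamics gains at most a square root, and illustrate this gain on a Gaussian. The preprint arXiv:2612.10950 (Proposition 5.5) bounds the Gaussian spectral gap for $K=3$ by order $\kappa^{-1}$ when the thermostat parameters are held fixed. Here the parameters may depend on $m$ and $L$, and the bounds match on the whole strongly convex class. Bou-Rabee (2026) proves non-acceleration for Strang splittings of the underdamped dynamics. Our obstruction is already present in continuous time.

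Our proof uses the optimal-transport corrector that Lu (2026a) introduced for $K=2$. In that case entropy dissipation controls the momentum directly. For $K\ge3$ it does not, and recovering this control at the sharp cost is our main step. We also use twisted Fisher information (Villani, 2009), time weights (Hérau, 2007), and the Riccati construction of storage functions (Willems, 1971). One of our estimates is in the spirit of high-gain observers (Gauthier et al., 1992). Gaps of order $K^{-3}$, and exponentially small gaps caused by an impurity, are known for harmonic chains (Becker and Menegaki, 2022). Menegaki (2020) and Lu (2026b) study anharmonic chains driven at the boundary.

**Organization.** Sections 2–4 define the rate, the dynamics and the sampler. Section 5 states the results. Section 6 derives Theorems 1 and 2 from five estimates, and Section 7 lists what remains open. The appendix proves these estimates and Theorem 3.

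## 2 Preliminaries

### 2.1 Assumptions on $U$

**Assumption 1.** The potential $U\in C^2(\mathbb R^d)$ satisfies $mI_d\preceq\nabla^2U\preceq LI_d$, where $0<m\le L$.

We set $\kappa=L/m$. No higher derivatives are assumed. Our hard instances are quadratic, so they also satisfy the higher-order smoothness assumption of Mahajan et al. (2025).

### 2.2 Convergence Metrics and Notations

We write $|\cdot|$ for the Euclidean norm and $W_2$ for the Wasserstein-2 distance. Unless stated otherwise, $c,C>0$ are universal constants. The symbols $\lesssim_K$ and $\asymp_K$ allow constants that depend only on $K$.

**Definition 1 (Worst-case rate).** Fix $m$, $L$ and the coefficients of a dynamics with laws $\mu_t$ and invariant law $\Pi$. Its rate $\lambda_*$ is the supremum of all $\lambda$ for which there is $C_0<\infty$ with
$$W_2(\mu_t,\Pi)\le C_0\,e^{-\lambda t}\,W_2(\mu_0,\Pi)\qquad(t\ge0)$$
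for every $d$, every $U$ satisfying Assumption 1, and every $\mu_0$ with finite second moment.

This is the form of Theorem C.1 in Mahajan et al. (2025). The prefactor may depend on $m$, $L$, $K$ and the coefficients, but not on $d$ or $U$.

## 3 Higher Order Langevin Dynamics

For $K\ge3$ and positive coefficients $a_2,\dots,a_{K-1},\xi$, consider the process on $\mathbb R^{Kd}$ given by
$$
\begin{aligned}
dX_1&=X_2\,dt,\\
dX_2&=(-\nabla U(X_1)+a_2X_3)\,dt,\\
dX_j&=(-a_{j-1}X_{j-1}+a_jX_{j+1})\,dt\qquad(3\le j<K),\\
dX_K&=(-a_{K-1}X_{K-1}-\xi X_K)\,dt+\sqrt{2\xi}\,dB_t .
\end{aligned}\tag{1}
$$
Its drift is $-(D+Q)\nabla H$. Here $H(x)=U(x_1)+\frac12\sum_{j\ge2}|x_j|^2$, $D=\xi e_Ke_K^\top\otimes I_d$, and $Q$ is skew-symmetric. The invariant law is $\Pi\propto e^{-H}$.

The dynamics of Mahajan et al. is the *uniform chain* $a_2=\dots=a_{K-1}=\xi=\gamma$. We write $\lambda_*(\gamma)$ for its rate. For a general chain, define the *effective friction*
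$$\Gamma=\xi^{(-1)^K}\prod_{j=2}^{K-1}a_j^{2(-1)^j}.$$
It equals $\gamma$ for the uniform chain.

**Scaling.** For $\Lambda>0$, the process $(\Lambda X_1,X_2,\dots,X_K)(t/\Lambda)$ is again of the form (1), with
$$(m,L,a_j,\xi,\lambda_*)\mapsto(m/\Lambda^2,\ L/\Lambda^2,\ a_j/\Lambda,\ \xi/\Lambda,\ \lambda_*/\Lambda).\tag{2}$$

## 4 Discretization

Write the drift of the uniform chain as $Ax-e_2\otimes\nabla U(x_1)$. Given a path $Y$ on $[nh,(n+1)h]$, let $P(t;Y)$ be the Lagrange interpolant of $\nabla U(Y_1(t))$ at $K-1$ equispaced nodes.

One Picard–Lagrange step begins with the constant path $Y^{[0]}\equiv\widehat X(nh)$. Using one Brownian path, it solves
$$dY^{[\nu+1]}=\big(AY^{[\nu+1]}-e_2\otimes P(t;Y^{[\nu]})\big)dt+\sqrt{2\gamma}\,e_K\otimes dB_t,\qquad Y^{[\nu+1]}(nh)=\widehat X(nh),\tag{3}$$
for $0\le\nu<\nu_*$, and returns $\widehat X((n+1)h)=Y^{[\nu_*]}((n+1)h)$. This is Algorithm 1 of Mahajan et al. (2025), in the form of their Lemma F.4. It commutes with (2) when $h\mapsto\Lambda h$. We denote the law of $\widehat X_1(nh)$ by $\widehat\pi^{(n)}$.

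## 5 Main Results

Put $\theta_K=\frac{K-2}{2K-2}$.

**Theorem 1 (Uniform chain).** *Let $K\ge3$ and $0<m\le L$. For every $\gamma>0$,*
$$\lambda_*(\gamma)\asymp_K\min\Big\{\frac m\gamma,\ \gamma\Big(\frac{\gamma^2}L\Big)^{K-2}\Big\}.\tag{4}$$
*Moreover, with universal constants,*
$$\frac{c}{\min\{K,\kappa^{1/(2K-2)}\}}\cdot\frac{\sqrt m}{K^{3/2}+\kappa^{\theta_K}}\ \le\ \sup_{\gamma>0}\lambda_*(\gamma)\ \le\ \frac{C\sqrt m}{K^{3/2}+\kappa^{\theta_K}}.\tag{5}$$

*Remark 5.1.* For fixed $K$, the best friction is $\gamma\asymp_K\sqrt L\,\kappa^{-1/(2K-2)}$, and then $\sqrt L/\lambda_*\asymp_K\kappa^{1-1/(2K-2)}$. The exponents for $K=3,4,5$ are $3/4$, $5/6$ and $7/8$. Since $\min\{K,\kappa^{1/(2K-2)}\}\le e+\log\kappa$, the bound (5) is sharp up to a logarithm even when $K$ grows with $\kappa$.

*Remark 5.2.* For fixed $K$ and large $\kappa$, this rate cannot be reached by improving the Lyapunov matrix in Proposition 2 of Mahajan et al. Let $\kappa\ge4$, and suppose that synchronous coupling contracts one quadratic form at rate $C_S$ for all admissible $U$. Then $\gamma\ge c\sqrt L$ and $C_S\le Cm/\sqrt L$ (Lemma D.1). Theorem 1 gains a factor of order $\kappa^{1/(2K-2)}$ over this limit.

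**Theorem 2 (General chains).** *Let $K\ge3$, $\kappa\ge2$ and $0<a_2,\dots,a_{K-1},\xi\le\sqrt L$. Then*
$$\lambda_*\asymp_K\min\Big\{\frac m\Gamma,\ \xi\prod_{j=2}^{K-1}\frac{a_j^2}L\Big\}.$$
*Some one-dimensional Gaussian target converges at a rate of this order.*

*Remark 5.3.* The second term equals $\Gamma\delta^2$. Here $\delta$ is the product of $a_j^2/L$ over odd $j$, multiplied by $\xi/\sqrt L$ if $K$ is odd. So a chain in this range has rate of order $\sqrt m$ exactly when $\Gamma\asymp_K\sqrt m$ and $\delta\asymp_K1$. Unequal coefficients can meet both conditions. A single parameter cannot as $\kappa\to\infty$.

**Theorem 3 (Lower bound for the sampler).** *For every $K\ge3$ there is $c_K\in(0,1)$ with the following property. Let $d\ge2$, $\kappa\ge1/c_K$, and*
$$U(x)=\frac m2\sum_{i\le d/2}x_i^2+\frac{c_KL}2\sum_{i>d/2}x_i^2 .$$
*Run (3) from $\widehat X(0)=0$ with any $\gamma>0$, any $\nu_*\ge1$ and any $h\le L^{-1/2}$. If $W_2(\widehat\pi^{(n)},\pi)\le\frac14\sqrt{d/L}$ for all $n\ge N$, then*
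$$Nh\gtrsim_K\frac{\kappa^{\theta_K}}{\sqrt m},\qquad\text{and hence}\qquad N\gtrsim_K\kappa^{1-\frac1{2K-2}} .$$

*Remark 5.4.* The initialization is that of Mahajan et al. For $L\ge1$, their step-size conditions imply $h\le L^{-1/2}$. For $d\ge16L$, the theorem covers every tolerance $\varepsilon\in(0,1)$. Requiring accuracy for all $n\ge N$ excludes an unstable scheme that passes through the correct variance once.

## 6 Proofs

### 6.1 Settings

By (2), we assume in Sections 6.1–6.3 and Appendices A–C that $L,a_j,\xi\le1$. Set
$$\Theta=\Big(\xi\prod_{j=2}^{K-1}a_j^2\Big)^{-1}\ge1 .$$

Call $(U,\mu_0)$ *regular* if two conditions hold:

- $U$ is smooth, with bounded derivatives of every order at least two.
- $\rho_0=d\mu_0/d\Pi$ lies in $C_b^\infty$ and is bounded below by a positive constant.

It suffices to prove the inequality of Definition 1 for regular pairs. Indeed, Gaussian mollification preserves Assumption 1 and approximates $\nabla U$ uniformly, and regular initial laws are $W_2$-dense. Both $\mu_t$ and $\Pi$ converge in $W_2$ under these approximations.

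The density $\rho_t=d\mu_t/d\Pi$ solves
$$\partial_t\rho=\mathcal L^*\rho,\qquad\mathcal L^*=-((D-Q)\nabla H)\cdot\nabla+\xi\Delta_K .$$
The stochastic flow of $\mathcal L^*$ has additive noise, so its derivatives obey deterministic bounds. Hence $\rho_t$ stays regular, locally uniformly in $t$. This justifies the differentiations and integrations by parts below. Define
$$\mathbf w=\nabla\log\rho_t,\qquad\mathcal H(t)=\int\log\rho_t\,d\mu_t,\qquad\mathcal I(t)=\int|\mathbf w|^2d\mu_t,\qquad\mathcal I_K(t)=\int|\mathbf w_K|^2d\mu_t .$$
Then $\mathcal H'=-\xi\mathcal I_K$, so only the last block dissipates entropy.

### 6.2 Entropy Decomposition

Apart from transport and diffusion, each coordinate of $\mathbf w$ follows the system
$$\dot w_1=f,\qquad\dot w_j=a_jw_{j+1}-a_{j-1}w_{j-1}\ \ (2\le j<K),\qquad\dot w_K=-a_{K-1}w_{K-1}-\xi w_K,\tag{6}$$
where $a_1=1$ and $f$ is a coordinate of $\nabla^2U\,\mathbf w_2$. We treat $f$ as a free scalar input.

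**Definition 2.** A number $\tau>0$ is *admissible* if there is $\beta>0$ such that, for every $T>0$, every $f\in L^2(0,T)$ and every solution $w:[0,T]\to\mathbb R^K$ of (6),
$$\int_0^T|w|^2\le\tau\Big(|w(0)|^2+\xi\int_0^Tw_K^2\Big)+\beta\int_0^Tf\,(f-w_2).$$

We split the convergence proof into three components.

**Proposition 1 (Fisher information).** *If $\tau$ is admissible, then $\int_0^\infty\mathcal I\le\tau(\mathcal H(0)+\mathcal I(0))$.*

**Proposition 2 (Entropy).** *We have $\int_0^\infty\mathcal H\le3(\Gamma/m+K\Theta)\,\mathcal H(0)+\frac32\int_0^\infty\mathcal I$.*

**Lemma 3 (Initial smoothing).** *There are $t_0,C'>0$, depending only on the chain, such that $\mathcal H(t_0)+\mathcal I(t_0)\le C'W_2^2(\mu_0,\Pi)$.*

To combine them, put $T_0=3(\Gamma/m+K\Theta+\tau)$ and $G(t)=\int_t^\infty(\mathcal H+\mathcal I)$. Propositions 1 and 2, applied from time $t$, give $G\le-T_0G'$. Since $\mathcal H$ is nonincreasing, $T_0\mathcal H(t+T_0)\le G(t)$. Therefore
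$$\mathcal H(t)\le e^{1-t/T_0}\big(\mathcal H(0)+\mathcal I(0)\big).\tag{7}$$
Apply (7) from time $t_0$, and use Lemma 3 and Talagrand's inequality $W_2^2(\mu_t,\Pi)\le2\mathcal H(t)/m$. This yields
$$1/\lambda_*\le6\,(\Gamma/m+K\Theta+\tau).\tag{8}$$

### 6.3 Bounds for the Admissible Constant

**Proposition 4.** *(a) The constant $\tau=C(32K)^{2K-3}\Theta$ is admissible.*

*(b) If $a_2=\dots=a_{K-1}=\xi=1$, then $\tau=CK^3$ is admissible.*

Part (a) has the sharp dependence on the coefficients. Part (b) has the sharp dependence on $K$.

### 6.4 Gaussian Obstructions and Conclusion

We return to general units. Let $\operatorname{gap}(\alpha)$ be the spectral gap of the drift matrix of (1) for $d=1$ and $U(x)=\alpha x^2/2$. Translates of $\Pi$ evolve by this matrix, so $\lambda_*\le\operatorname{gap}(\alpha)$ for every $\alpha\in[m,L]$.

**Proposition 5.** *(a) Every chain satisfies $\operatorname{gap}(m)\le Km/\Gamma$.*

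*(b) Under the hypotheses of Theorem 2, some $\alpha\in[L/2,L]$ satisfies $\operatorname{gap}(\alpha)\lesssim_K\xi\prod_{j=2}^{K-1}(a_j^2/L)$.*

*(c) The uniform chain satisfies $\operatorname{gap}(\alpha)\le C\min\{\alpha/\gamma,\ \gamma/K^3\}$. If $\alpha\ge2\gamma^2$, it also satisfies $\operatorname{gap}(\alpha)\le2K\gamma(2\gamma^2/\alpha)^{K-2}$.*

**Proof of Theorem 2.** The lower bound on $\lambda_*$ follows from (8) and Proposition 4(a), after scaling with $\Lambda=\sqrt L$. The upper bound is Proposition 5(a)–(b). □

**Proof of Theorem 1.** Scale with $\Lambda=\max\{\sqrt L,\gamma\}$. Then (8) and Proposition 4 give
$$\frac1{\lambda_*(\gamma)}\le C\begin{cases}\gamma/m+L^{-1/2}\big(32K\sqrt L/\gamma\big)^{2K-3},&\gamma\le\sqrt L,\\[2pt]\gamma/m+K^3/\gamma,&\gamma\ge\sqrt L.\end{cases}\tag{9}$$
Together with Proposition 5(c), this proves (4).

For the lower bound in (5), distinguish two cases.

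- If $\kappa^{1/(2K-2)}\ge32K$, take $\gamma=32K\sqrt L\,\kappa^{-1/(2K-2)}$. Then (9) gives $\sqrt m/\lambda_*\le CK\kappa^{\theta_K}$.
- Otherwise take $\gamma=\max\{\sqrt L,K^{3/2}\sqrt m\}$. Then $\sqrt m/\lambda_*\le C(K^{3/2}+\sqrt\kappa)$, and $\sqrt\kappa=\kappa^{1/(2K-2)}\kappa^{\theta_K}$.

For the upper bound, Proposition 5(c) gives $\lambda_*\le C\min\{m/\gamma,\gamma/K^3\}\le C\sqrt m\,K^{-3/2}$. If $L<2\gamma^2$, then $\lambda_*\le Cm/\gamma\le C\sqrt m\,\kappa^{-1/2}$. If $L\ge2\gamma^2$, then
$$\lambda_*^{2K-2}\le\Big(\frac{Cm}\gamma\Big)^{2K-3}\,2K\gamma\Big(\frac{2\gamma^2}L\Big)^{K-2}.$$
The powers of $\gamma$ cancel, leaving $\lambda_*\le C\sqrt m\,\kappa^{-\theta_K}$. □

## 7 Discussion

For the uniform chain, each additional order smooths the path and gives up part of the acceleration. The resulting exponent $1-\frac1{2K-2}$ is exact for the dynamics, and it is a lower bound for the sampler in the setting of Theorem 3. Within the range of Theorem 2, Remark 5.3 identifies the coefficients that avoid this loss.

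Three questions remain open. The first is to remove the factor $\min\{K,\kappa^{1/(2K-2)}\}$ from (5). The second is whether Gaussians remain the worst case for unequal coefficients much larger than $\sqrt L$. The third is to bound the Picard–Lagrange discretization error in the regime $\gamma\ll\sqrt L$, where contraction is unavailable.

## Organization of the Appendix

Appendix A proves Proposition 1 and Lemma 3. Appendices B, C and D prove Propositions 2, 4 and 5, respectively. Appendix E proves Theorem 3. Auxiliary symbols are local to each proof.

## A Fisher Information

Differentiating the equation for $\log\rho_t$ gives
$$(\partial_t-\mathcal L^*-2\xi\,\mathbf w_K\cdot\nabla_K)\,\mathbf w=-\nabla^2H\,(D+Q)\,\mathbf w .$$
The right side is the vector field (6) with $f=\nabla^2U\,\mathbf w_2$. For a function $F(t,x)$, the identity $\int\mathcal L^*(F\rho_t)\,d\Pi=0$ gives
$$\frac d{dt}\int F\,d\mu_t=\int(\partial_t-\mathcal L^*-2\xi\,\mathbf w_K\cdot\nabla_K)F\,d\mu_t .$$
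Take $F=\mathbf w^\top S_t\mathbf w$, where $S_t\succeq0$ is a $K\times K$ matrix acting on the blocks. The second-order term is $-2\xi\sum_i(\partial_{K,i}\mathbf w)^\top S_t(\partial_{K,i}\mathbf w)\le0$. Hence
$$\frac d{dt}\int\mathbf w^\top S_t\mathbf w\,d\mu_t\le\int\Big(\mathbf w^\top\dot S_t\mathbf w-2\,\mathbf w^\top S_t\nabla^2H(D+Q)\mathbf w\Big)d\mu_t .\tag{10}$$

### A.1 Proof of Proposition 1

Write (6) as $\dot w=Bw+fe_1$, and put $r(w,f)=\tau\xi w_K^2+\beta f(f-w_2)-|w|^2$. Let the symmetric matrix $S_t$ solve the Riccati equation
$$w^\top\dot S_tw=\min_{f\in\mathbb R}\big\{r(w,f)-2w^\top S_t(Bw+fe_1)\big\},\qquad S_0=\tau I .$$
Along every solution of (6) we have $\frac d{dt}w^\top S_tw\le r(w,f)$. Equality holds for the minimizing input, which is linear in $w$.

Let $T$ lie in the interval of existence. Solve (6) backward from an arbitrary $w(T)$ with the minimizing input. By admissibility,
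$$w(T)^\top S_Tw(T)=\tau|w(0)|^2+\int_0^Tr\ge0 .$$
Using $f=0$ instead bounds $S_T$ from above, locally uniformly in $T$. So $S_t$ exists for all $t$, and $S_t\succeq0$.

Apply the inequality $w^\top\dot S_tw+2w^\top S_t(Bw+fe_1)\le r(w,f)$ to each of the $d$ coordinates in (10). Since $0\preceq\nabla^2U\preceq I$, the vector $\mathbf f=\nabla^2U\,\mathbf w_2$ satisfies $\langle\mathbf f,\mathbf f-\mathbf w_2\rangle\le0$. Thus
$$\frac d{dt}\int\mathbf w^\top S_t\mathbf w\,d\mu_t\le\tau\xi\mathcal I_K-\mathcal I=-\tau\mathcal H'-\mathcal I .$$
Integrating in $t$ proves the claim. □

### A.2 Proof of Lemma 3

Constants here depend on the chain. For $t\le1$ put $u_j=t^{K-j}w_j$. Let $M$ be lower bidiagonal, with $M_{jj}=K-j+\frac12$ and $M_{j,j-1}=-a_{j-1}$. Along (6), with vector-valued blocks and $|f|\le|w_2|$, every fixed symmetric $P$ satisfies
$$\frac d{dt}\big(t\,u^\top Pu\big)=2u^\top PMu+O(t)|u|^2 .$$

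The subdiagonal of $M$ has no zero entry, so $(M,e_K^\top)$ is observable. Choose $l$ such that $M_l=M-le_K^\top$ is stable, and $P\succ0$ with $PM_l+M_l^\top P=-2I$. Then $2u^\top PMu\le|Pl|^2|u_K|^2-|u|^2$.

For small $t_0$, inequality (10) now gives $\mathcal I(t)\le C't^{1-2K}\mathcal H(0)$ on $(0,t_0]$. Restarting at time $t/2$ gives $\mathcal I(t)\le C't^{1-2K}\mathcal H(t/2)$.

Since $\Pi$ is log-concave, $\mathcal H\le W_2(\mu_t,\Pi)\sqrt{\mathcal I}$ by the HWI inequality (Otto and Villani, 2000). Synchronous coupling gives $W_2(\mu_t,\Pi)\le e^{3t}W_2(\mu_0,\Pi)$. So the finite quantity $Y=\sup_{t\le t_0}t^{2K-1}\mathcal H(t)$ satisfies $Y\le C'W_2(\mu_0,\Pi)\sqrt Y$. This bounds $\mathcal H(t_0/2)$, and therefore $\mathcal H(t_0)$ and $\mathcal I(t_0)$. □

## B Proof of Proposition 2

We rewrite (1) as a chain of oscillators and apply Lu's corrector to all of its positions at once. Steps 2 and 3 adapt his inequality for $K=2$; we include a direct proof.

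**Step 1: Positions and momenta.** Let $n=\lfloor K/2\rfloor$. Define $p_i=X_{2i}$ for $i\le n$, and define $q_1,\dots,q_n$ by
$$q_1=X_1,\qquad X_{2i+1}=a_{2i+1}q_{i+1}-a_{2i}q_i\quad(i<n).$$
Under $\Pi$, the vector $q$ has law $\Pi_q\propto e^{-V}$, where
$$V(q)=U(q_1)+\tfrac12\sum_{i<n}|a_{2i+1}q_{i+1}-a_{2i}q_i|^2 .$$
The remaining variables are $p$ and, for odd $K$, $X_K$. Under $\Pi$ they are standard Gaussian and independent of $q$.

The function $V$ is $1$-strongly convex for the norm $|z|_V^2=m|z_1|^2+\sum_{i<n}|a_{2i+1}z_{i+1}-a_{2i}z_i|^2$. By Cauchy–Schwarz,
$$|z_i|^2\le\sigma_i|z|_V^2,\qquad\text{where}\quad\sigma_1=\frac1m,\quad\sigma_{i+1}=\frac{a_{2i}^2\sigma_i+1}{a_{2i+1}^2}.\tag{11}$$

The Fokker–Planck equation is a continuity equation with the globally Lipschitz field $-Q\nabla H-D\mathbf w$. Realize $\mu_t$ by the flow of this field. Then $t\mapsto q_t$ is twice continuously differentiable in $L^2$, and
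$$\dot q=p,\qquad\dot p=-\nabla V(q)+e_n\otimes F .$$
Here $F=-\xi\mathbf w_K$ for even $K$, and $F=a_{K-1}X_K$ for odd $K$. Put $a_*=\xi$ in the first case and $a_*=a_{K-1}$ in the second. For odd $K$, Gaussian integration by parts gives $\mathbb E[X_K|q]=\mathbb E[\mathbf w_K|q]$. So in both cases
$$\mathbb E\big|\mathbb E[F|q]\big|^2\le a_*^2\,\mathcal I_K .\tag{12}$$

**Step 2: Free transport.** Fix $t>0$. Let $\bar p(q)$ and $\Sigma(q)$ be the conditional mean and covariance of $p$. By regularity, $\bar p\in C_b^\infty$, and $\Sigma$ is bounded and uniformly positive definite.

Let $\nabla\phi_s$ be the unique gradient of a convex function that pushes the law of $q+sp$ to $\Pi_q$ (Brenier, 1991), with $\phi_s(0)=0$. Put $y^s=\nabla\phi_s(q+sp)$, $y=y^0$ and $\phi=\phi_0$. We claim that $y^s\to y$ in $L^2$ and
$$\liminf_{s\to0}\frac{2J_s}{s^2}\ge\mathbb E\operatorname{tr}\big(\nabla^2\phi(q)\,\Sigma(q)\big),\qquad J_s:=\mathbb E\langle q+sp,\,y^s-y\rangle,\tag{13}$$
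where $\nabla^2\phi$ is the almost-everywhere Hessian.

The densities of $q+sp$ are locally bounded below, uniformly for $|s|\le1$, and $\mathbb E|y^s|^2$ is constant. So the convex functions $\phi_s$ are locally equi-Lipschitz. If $\phi_s\to\tilde\phi$ locally uniformly along a sequence $s\to0$, then $y^s\to\nabla\tilde\phi(q)$ almost surely. Uniqueness forces $\tilde\phi=\phi$. Hence $\phi_s\to\phi$ locally uniformly. Since all $y^s$ have the same law, also $y^s\to y$ in $L^2$.

Set $x=q+s\bar p$ and $\eta=p-\bar p$. Fenchel's equality and inequality give
$$\mathbb E\langle q+sp,y^s\rangle=\mathbb E\phi_s(x+s\eta)+\mathbb E\phi_s^*(y),\qquad\mathbb E\langle q+sp,y\rangle=\mathbb E\langle x,y\rangle\le\mathbb E\phi_s(x)+\mathbb E\phi_s^*(y).$$
Since $\mathbb E[\eta|q]=0$,
$$J_s\ge\mathbb E\big[\phi_s(x+s\eta)-\phi_s(x)-s\,\eta\cdot\nabla\phi_s(x)\big],$$
and the integrand is nonnegative.

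For small $s$, the pair $(x,\eta)$ has a smooth positive density $f_s$, and $f_s\to f_0$ locally uniformly. Take $\chi=\vartheta f_0$ with $\vartheta\in C_c^\infty$ and $0\le\vartheta<1$. Then $\chi\le f_s$ for small $s$, so
$$\frac{2J_s}{s^2}\ge\frac2{s^2}\iint\phi_s(x)\big[\chi(x-s\eta,\eta)-\chi(x,\eta)+s\,\eta\cdot\nabla_x\chi(x,\eta)\big]\longrightarrow\iint\phi\,(\eta\cdot\nabla_x)^2\chi .$$
The distributional Hessian of a convex function dominates its absolutely continuous part. So the limit is at least $\iint\eta^\top\nabla^2\phi\,\eta\,\chi$. Letting $\vartheta\uparrow1$ proves (13).

**Step 3: Second variation.** Let $g(t)=\frac12W_2^2(\operatorname{law}q_t,\Pi_q)$ and $\mathcal C(t)=\mathbb E\langle q-y,p\rangle$. Coupling $q_{t+s}$ with $y^s$ gives, for both signs of $s$,
$$g(t+s)\le g(t)+s\,\mathcal C(t)+\frac{s^2}2\big(\mathbb E|p|^2+\mathbb E\langle q-y,\dot p\rangle\big)-J_s+o(s^2).\tag{14}$$

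Split $\mathcal H=\mathcal H_q+\mathcal H_c$ into the relative entropy of $q$ and the conditional relative entropy of the remaining variables. We use four facts.

- For positive definite $nd\times nd$ matrices, $\operatorname{tr}(\nabla^2\phi\,\Sigma)\ge nd+\log\det\nabla^2\phi+\log\det\Sigma$.
- Gaussians maximize entropy at fixed covariance, so $\mathbb E[|p|^2-nd-\log\det\Sigma]\le2\mathcal H_c$.
- The Monge–Ampère equation holds almost everywhere (McCann, 1997), so $\mathbb E\log\det\nabla^2\phi=\mathcal H_q+\mathbb E[V(y)-V(q)]$.
- The Gaussian logarithmic Sobolev inequality gives $\mathcal H_c\le\mathcal I/2$.

Combining these with strong convexity, (11) and (12),
$$
\begin{aligned}
&\mathbb E|p|^2-\mathbb E\operatorname{tr}(\nabla^2\phi\,\Sigma)+\mathbb E\langle q-y,\dot p\rangle\\
&\qquad\le2\mathcal H_c-\mathcal H_q-\tfrac12\mathbb E|q-y|_V^2+a_*\big(\sigma_n\mathcal I_K\,\mathbb E|q-y|_V^2\big)^{1/2}\\
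&\qquad\le-\mathcal H+\tfrac32\mathcal I+\tfrac12a_*^2\sigma_n\mathcal I_K=:b(t).
\end{aligned}
$$
The functions $g$ and $b$ are continuous. By (13) and (14), the function $g(t)-\int_0^t\int_0^rb$ has nonpositive upper symmetric second derivative, so it is concave. By the same expansion, $\mathcal C(t)-\int_0^tb$ is a supergradient of it. Therefore
$$\mathcal C(t_2)-\mathcal C(t_1)\le\int_{t_1}^{t_2}b\qquad(0<t_1<t_2).\tag{15}$$

**Step 4: Constants.** Let $\sigma=\sum_i\sigma_i$ and $T_1=a_*^2\sigma_n/\xi$. By (11), $V$ is $\sigma^{-1}$-strongly convex. Talagrand's inequality gives $\mathbb E|q-y|^2\le2\sigma\mathcal H_q$ and $\mathbb E|\bar p|^2\le2\mathcal H_c$. Hence $|\mathcal C|\le\sqrt\sigma\,\mathcal H$. With $\mathcal H'=-\xi\mathcal I_K$, inequality (15) yields
$$\int_0^\infty\mathcal H\le\big(2\sqrt\sigma+\tfrac12T_1\big)\mathcal H(0)+\tfrac32\int_0^\infty\mathcal I .$$

Expand $T_1$ using (11). The term containing $1/m$ is $\Gamma/m$, and each of the other $n-1$ terms is at most $\Theta$. So $T_1\le\Gamma/m+K\Theta$. Also $\sigma_i\le\sigma_n/\prod_{l<n}a_{2l}^2\le T_1\Theta$, which gives $2\sqrt\sigma\le T_1+K\Theta$. The proposition follows. □

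## C Proof of Proposition 4

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,T)$. Put
$$b=|w(0)|,\qquad E=\|w_K\|+b,\qquad\mathfrak S=\langle f,f-w_2\rangle .$$
Note that $E^2\le2\xi^{-1}(b^2+\xi\|w_K\|^2)$.

### C.1 General Coefficients

We recover the low frequencies of $w$ from $w_K$, and bound the high frequencies by the equation. For $0<\eta\le1$, let
$$(Rg)(t)=\eta^{-1}\int_0^te^{-(t-s)/\eta}g(s)\,ds .$$
This operator is a contraction, and $g=Rg+\eta R\dot g+g(0)e^{-t/\eta}$. Consequently,
$$\|g-R^kg\|\le k\big(\eta\|\dot g\|+|g(0)|\big),\qquad\|R^{k+1}\dot g\|\le\eta^{-1}\big(2\|R^kg\|+|g(0)|\big).\tag{16}$$

Let $z_j=\|R^{K-j}w_j\|\prod_{i=j}^{K-1}a_i$ for $2\le j\le K$, and let $z_{K+1}=z_K$. Solve the $j$th equation of (6) for $w_{j-1}$ and apply $R^{K-j+1}$. All coefficients are at most one, so
$$z_{j-1}\le z_{j+1}+\eta^{-1}(2z_j+b)\qquad(3\le j\le K).$$
By induction, $z_j\le(4/\eta)^{K-j}E$. With $\eta=1/(8K)$, this gives
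$$\|R^{K-j}w_j\|\le GE\quad(j\ge2),\qquad G:=(32K)^{K-2}\Big/\prod_{i=2}^{K-1}a_i .$$

Let $W=\max_{j\ge2}\|w_j\|$. We have $\dot w_1=f$ and $w_1=a_2w_3-\dot w_2$. Using (16) with $\eta=1$ gives $\|w_1\|\le3W+\|f\|+2b$. Hence $\|\dot w_j\|\le4W+\|f\|+2b$ for $j\ge2$.

Now (16) with $\eta=1/(8K)$ gives
$$W\le GE+\tfrac18(4W+\|f\|+2b)+Kb .$$
Since $G\ge32K$, we obtain $W\le3GE+\|f\|/4$. Therefore
$$\mathfrak S\ge\|f\|^2-W\|f\|\ge\tfrac12\|f\|^2-9G^2E^2,$$
and
$$\sum_j\|w_j\|^2\le CK(G^2E^2+\|f\|^2)\le CK(19G^2E^2+2\mathfrak S).$$
As $G^2/\xi=(32K)^{2K-4}\Theta$, part (a) follows. □

### C.2 The Uniform Chain

**Step 1: Reduction.** We may assume $w_1(0)=0$. In general, extend the solution backward to $[-1,0]$ with the constant input $f=w_1(0)$. Then $w_1(-1)=0$, and $|w|,|f|\le Cb$ on $[-1,0]$. We will obtain $\tau,\beta\le CK^3$, so the added interval costs at most $CK^3b^2$.

**Step 2: Outgoing waves.** Put $y_j=(-1)^jw_j$ for $1\le j\le K$, and set $y_0=y_2-f$ and $y_{K+1}=y_K$. Then
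$$\dot y_j=y_{j-1}-y_{j+1}\qquad(1\le j\le K).$$
Extend $f$ by zero after time $T$, and denote Laplace transforms by hats.

For $\operatorname{Re}s>0$, let $x(s)$ be the solution of $s=1/x-x$ with $|x|<1$. It is analytic, so it is the transfer function of a causal contraction $\mathcal X$ on $L^2(0,T)$. Define $g_j=y_{j+1}-\mathcal Xy_j$ for $0\le j\le K$. The equations become
$$\hat g_{j-1}=x\,(y_j(0)-\hat g_j),\qquad\hat g_K=(1-x)\hat y_K .$$
Thus
$$\hat g_j=(-x)^{K-j}(1-x)\hat y_K-\sum_{k=1}^{K-j}(-x)^ky_{j+k}(0).\tag{17}$$

For any finite sequence $(c_k)_{k\ge1}$, we have
$$\int_{\mathbb R}\Big|\sum_kc_kx(i\omega)^k\Big|^2d\omega\le(4\pi+2)\sum_k|c_k|^2 .$$
On $|\omega|\le2$, write $x=e^{-i\varphi}$ and $\omega=2\sin\varphi$; Parseval's identity gives the constant $4\pi$. On each remaining half-line, $|\omega|=r+1/r$ with $r=|x|\in(0,1)$. There the integrand is at most $\frac{r^2}{1-r^2}\sum_k|c_k|^2$ and $|d\omega|=\frac{1-r^2}{r^2}dr$, which gives the constant $1$.

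By Plancherel's theorem and (17),
$$\|g_j\|\le2E\qquad(0\le j\le K).\tag{18}$$

**Step 3: The input.** Since $y_1(0)=0$, we have $g_0=-\mathcal Xg_1$. Hence $y_2-g_1=\mathcal X^2(y_0-g_1)$, and so $\|y_2-g_1\|\le\|y_2-g_1-f\|$. Expanding the square gives $\langle f,y_2\rangle\le\frac12\|f\|^2+2E\|f\|$. Therefore
$$\mathfrak S\ge\tfrac14\|f\|^2-4E^2 .\tag{19}$$

**Step 4: The state.** By (18), $\|y_j-\mathcal X^jy_0\|\le2jE$ for $j\le K+1$. Taking $j=2$ gives $\|(1-\mathcal X^2)y_0\|\le\|f\|+4E$. Let $J\in\{K,K+1\}$ be even, so that $y_J=y_K$. Then
$$\|y_0\|\le\|\mathcal X^Jy_0\|+\tfrac J2\|(1-\mathcal X^2)y_0\|\le CK(E+\|f\|).$$
The same bound follows for every $\|y_j\|$. Summing the squares and using (19) proves part (b). □

## D Gaussian Targets

In the coordinates $(\sqrt\alpha X_1,X_2,\dots,X_K)$, the drift matrix is $A_\alpha=\Omega_\alpha-\xi e_Ke_K^\top$. Here $\Omega_\alpha$ is skew-symmetric and tridiagonal, with superdiagonal $(\sqrt\alpha,a_2,\dots,a_{K-1})$. No eigenvector of $A_\alpha$ has last entry zero, so $A_\alpha$ is stable.

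For real $\omega$, the resolvent $G=(i\omega-A_\alpha)^{-1}$ satisfies $G+G^*=2\xi Ge_Ke_K^\top G^*$. Taking traces gives $\xi|Ge_K|^2=\operatorname{Re}\operatorname{tr}G\le K/\operatorname{gap}(\alpha)$. Thus, for $v\ne0$,
$$(i\omega-A_\alpha)v=\varrho\,e_K\quad\Longrightarrow\quad\operatorname{gap}(\alpha)\le\frac{K|\varrho|^2}{\xi|v|^2}.\tag{20}$$

### D.1 Proof of Proposition 5(a) and (b)

For (a), take $\alpha=m$ and $\omega=0$, and write $a_1=\sqrt m$. Let the even entries of $v$ vanish, and set $v_1=1$ and $v_{2i+1}=a_{2i-1}v_{2i-1}/a_{2i}$. Then (20) applies, with $\varrho=a_{K-1}v_{K-1}$ for even $K$ and $\varrho=\xi v_K$ for odd $K$. In both cases $\varrho^2/\xi=m/\Gamma$.

For (b), scale to $L=1$. The ordered eigenfrequencies $\omega_k(\alpha)\in[-2,2]$ of $\Omega_\alpha$ are continuous in $\alpha$, and $\sum_k\omega_k^2=2\alpha+2\sum_{j\ge2}a_j^2$. So as $\alpha$ runs over $[1/2,1]$, some $\omega_k$ covers an interval of length $1/(4K)$.

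Let $v$ be the corresponding eigenvector. Rows $3,\dots,K$ give
$$|v_2|\prod_{j=2}^{K-1}a_j=|\psi(\omega_k)|\,|v_K|,$$
where $\psi$ is a monic polynomial of degree $K-2$ that does not depend on $\alpha$. By Chebyshev's extremal theorem, $|\psi|\ge(16K)^{-(K-2)}$ somewhere on that interval. At the corresponding $\alpha$, apply (20) with $\varrho=\xi v_K$. □

### D.2 Proof of Proposition 5(c)

Scale to $\gamma=1$.

**The stiff mode.** Let $\alpha\ge2$, and put $b=\alpha-1\ge\alpha/2$ and $\omega=\sqrt b+1/\sqrt b$. Set $v_1=i/\sqrt{\alpha b}$ and $v_j=(i/\sqrt b)^j$ for $j\ge2$. Substitution shows that (20) applies with $\varrho=(1+i/\sqrt b)v_K$. Hence $\operatorname{gap}(\alpha)\le2Kb^{-(K-2)}$.

**The bound $CK^{-3}$.** The trace gives $\operatorname{gap}(\alpha)\le1/K$, so we may assume that $K$ is large. Define $p_{-1}=p_0=1$ and $p_{j+1}=sp_j+p_{j-1}$. Then
$$\det(s-A_\alpha)=sp_{K-1}+\alpha p_{K-2}=p_K+(\alpha-1)p_{K-2}.$$
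For $s=\zeta-1/\zeta$, the recursion has the solution
$$(1+\zeta^2)\,p_j=(1+\zeta)\zeta^{j+1}+(1-\zeta)(-\zeta)^{-j}.$$

Put $\zeta=ie^{i\vartheta}$, so that $s=2i\cos\vartheta$, and let $F(\vartheta)=(2-\alpha)\cos\vartheta+i\alpha\sin\vartheta$. We work in the sector $0<|\vartheta|<c$, $|\arg\vartheta|<\pi/8$. There
$$\operatorname{Re}\big(F(\vartheta)F(-\vartheta)\big)\ge\tfrac12\big((2-\alpha)^2+\alpha^2|\vartheta|^2\big),$$
and the eigenvalue equation reads
$$e^{2iK\vartheta}\frac{F(\vartheta)}{F(-\vartheta)}=\frac{\zeta(1-\zeta)}{1+\zeta}.$$
The right side equals $1$ at $\vartheta=0$. So it can be written $e^{2i\Psi(\vartheta)}$, with $\Psi$ analytic and $|\Psi|\le C|\vartheta|$. Write $F(\vartheta)/F(-\vartheta)=e^{2i\Phi(\vartheta)}$, with $\Phi\in(0,\pi)$ for real $\vartheta$. Uniformly in $\alpha$,
$$|\Phi'(\vartheta)|=\frac{\alpha|2-\alpha|}{|F(\vartheta)F(-\vartheta)|}\le\frac1{|\vartheta|}.$$

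Choose a real $\vartheta_0\in[\pi/K,2\pi/K]$ with $K\vartheta_0+\Phi(\vartheta_0)=2\pi$. Consider the disc $|\vartheta-\vartheta_0|\le C_1K^{-2}$. For large $K$, we have $|\Phi'|\le K/2$ and $|\Psi|\le C/K$ on this disc, with $C$ independent of $C_1$. If $C_1>2C$, Rouché's theorem gives a zero of $K\vartheta+\Phi-\Psi-2\pi$ in the disc, by comparison with $K(\vartheta-\vartheta_0)$. The corresponding eigenvalue satisfies
$$|\operatorname{Re}s|=2\,|\sin(\operatorname{Re}\vartheta)\sinh(\operatorname{Im}\vartheta)|\le CK^{-3}.$$

**The bound $C\alpha$.** By the preceding bound, we may assume $\alpha\le1/(16K^2)$. Let $s\in[-2\alpha,0]$. The ratios $r_j=p_j/p_{j-1}$ obey $r_0=1$ and $r_{j+1}=s+1/r_j$. Since $8K^2|s|\le1$, induction gives $|r_j-1|\le2j|s|\le\frac12$ for $j\le K$. So $sr_{K-1}+\alpha$ is positive at $s=0$ and nonpositive at $s=-2\alpha$. Hence $\operatorname{gap}(\alpha)\le2\alpha$. □

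### D.3 The Limit of Quadratic Lyapunov Functions

**Lemma D.1.** *Let $\kappa\ge4$, and let $J_\alpha$ be the drift matrix of the uniform chain for $U(x)=\alpha x^2/2$, in the original coordinates. Suppose that $S\succ0$, $C_S>0$, and $SJ_\alpha+J_\alpha^\top S\preceq-2C_SS$ for all $\alpha\in[m,L]$. Then $\gamma\ge c\sqrt L$ and $C_S\le Cm/\sqrt L$.*

*Proof.* Scale to $L=1$. The matrix $e^{\pi J_{1/4}}e^{\pi J_1/2}$ does not expand the $S$-norm. At $\gamma=0$ it equals $\operatorname{diag}(-2,-\frac12,1,\dots,1)$. For small $\gamma$ it differs from this matrix by $O(\gamma)$ in operator norm, uniformly in $K$, so it has an eigenvalue near $-2$. This forces $\gamma\ge c$. Finally, $C_S\le\operatorname{gap}(m)\le Cm/\gamma$. □

For the analogous restriction when $K=2$, see Monmarché (2023, Proposition 4).

## E Proof of Theorem 3

In this section constants depend only on $K$, and $\|\cdot\|$ is the $L^2(\mathbb P)$ norm.

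The coordinates of $\widehat X_1(nh)$ are independent centered Gaussians, and each of the two curvatures occurs in at least $d/3$ of them. The hypothesis therefore implies that a scalar coordinate $x_n$ of curvature $\alpha\in\{m,c_KL\}$ satisfies
$$\tfrac12\alpha^{-1/2}\le\|x_n\|\le\tfrac32\alpha^{-1/2}\qquad(n\ge N).\tag{21}$$
From now on we work with one coordinate.

**Step 1: The flat direction.** Along $\dot z=Az$, the quantity $\gamma z_1+\sum_{j\ge2}z_j$ is conserved, and $\sum_{j\ge2}z_j^2$ is nonincreasing. Hence $|e_1^\top e^{tA}e_j|\le C/\gamma$ for $j\ge2$ and $t\ge0$.

Take $\alpha=m$. Let $R$ be the maximum of $\|Y_1^{[\nu]}(t)\|$ over all Picard iterates and all $t\le Nh$. Every interpolant satisfies $\|P\|\le CmR$. Variation of constants from time zero gives
$$R\le C\sqrt{Nh/\gamma}+C\,(mNh/\gamma)\,R .$$
By (21), $R\ge\frac12m^{-1/2}$. It follows that
$$Nh\ge c\,\gamma/m .\tag{22}$$
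This proves the theorem when $\gamma\ge c_K\sqrt L$.

**Step 2: The numerical stiff mode.** Suppose $\gamma<c_K\sqrt L$, and scale the curvature $c_KL$ to one. In the new units, $h,\gamma\le\epsilon:=\sqrt{c_K}$. We will choose $\epsilon$ small; the constants in Steps 2 and 3 do not depend on it.

Put $\Delta=\operatorname{diag}(1,1,\gamma,\dots,\gamma^{K-2})$ and $Z_n=\Delta\widehat X(nh)$. Then $\Delta A\Delta^{-1}=\mathsf S+O(\epsilon)$, where $\mathsf S$ has ones on its superdiagonal and zeros elsewhere. The noise coefficient becomes $\sqrt{2\gamma^{2K-3}}\,e_K$. For small $h$, induction on $\nu$ in (3) gives
$$\sup_{nh\le t\le(n+1)h}\|\Delta Y^{[\nu]}(t)-Z_n\|\le C\big(h\|Z_n\|+\sqrt{h\gamma^{2K-3}}\big),\tag{23}$$
uniformly in $\nu$. The scheme is linear, and the same induction applies separately to its deterministic part and its noise part. Therefore
$$Z_{n+1}=MZ_n+G_n,\qquad M=I+h\big(\mathsf S-e_2e_1^\top+O(\epsilon)\big).$$
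The $G_n$ are independent centered Gaussians with a common covariance $\Sigma$, and $\operatorname{tr}\Sigma\le Ch\gamma^{2K-3}$.

The matrix $\mathsf S-e_2e_1^\top$ has the simple eigenvalue $i$. Its right eigenvector is $(1,i,0,\dots,0)$, and its left eigenvector begins with $(1,-i)$. So for small $\epsilon$, $M$ has a simple eigenvalue $z$ whose right and left eigenvectors $r$ and $\ell$ lie within $O(\epsilon)$ of these. The variable $\zeta_n=\ell Z_n$ satisfies $\zeta_{n+1}=z\zeta_n+\ell G_n$. We claim that
$$\|\zeta_n\|^2\le Cnh\gamma^{2K-3}.\tag{24}$$

This is clear if $|z|\le1$ or $\ell\Sigma^{1/2}=0$. In the remaining case, the function $u\mapsto e_1^\top(u-M)^{-1}\Sigma^{1/2}$ has a pole at $z$, because $r_1\ne0$. Since $|z|>1$, the sequence $e_1^\top M^k\Sigma^{1/2}$ is then unbounded. So is $\|x_n\|^2=\sum_{k<n}|e_1^\top M^k\Sigma^{1/2}|^2$, contradicting (21). This proves (24).

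**Step 3: The auxiliary variables.** Let $R$ and $R'$ be the maxima over $n\le N$ of $\|(\widehat X_1,\widehat X_2)(nh)\|$ and $\|(\widehat X_3,\dots,\widehat X_K)(nh)\|$, respectively. The form of $\ell$ and (24) give
$$R\le C\sqrt{Nh\gamma^{2K-3}}+C\gamma R' .\tag{25}$$

Let $Y$ be the concatenation of the final Picard iterates. Its blocks $Y'=(Y_3,\dots,Y_K)$ solve exactly
$$dY'=\gamma\,(A'Y'-Y_2e_1)\,dt+\sqrt{2\gamma}\,e_{K-2}\,dB_t,$$
where $A'$ is a stable matrix depending only on $K$. Thus $R'\le C(1+\sup_{t\le Nh}\|Y_2(t)\|)$. By (23), this gives $R'\le C(1+R+\gamma R')$, and so $R'\le C(1+R)$ for small $\epsilon$.

Insert this into (25). By (21), $R\ge\frac12$. For small enough $\epsilon$ we obtain $Nh\gamma^{2K-3}\ge c$.

**Step 4: Conclusion.** Fix such an $\epsilon$, and with it $c_K$. In the original units, Step 3 says that $Nh\gtrsim_KL^{K-2}\gamma^{-(2K-3)}$. Multiplying by the $(2K-3)$th power of (22) gives
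$$(Nh)^{2K-2}\gtrsim_K\frac{L^{K-2}}{m^{2K-3}} .$$
Hence $Nh\gtrsim_K\kappa^{\theta_K}/\sqrt m$. Since $h\le L^{-1/2}$, we conclude that $N\gtrsim_K\kappa^{1-1/(2K-2)}$. □
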